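# Kruskal-Katona, two shadows, and Hamming balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an uncertainty principle for shadows. Let $A$ be a constant-density subset of a middle slice of the $n$-cube, and let the densities of its upper and lower shadows exceed that of $A$ by $a$ and $b$. The Kruskal-Katona Theorem says that each of $a,b$ is $\Omega(1/n)$. We show that their *product* is $\Omega(1/n)$. Our inequality holds on every slice, and its constant is optimal at every density above $4/5$.

When $a$ and $b$ are both small we determine the trade-off asymptotically. Its constant is given by the Gaussian isoperimetric function, Hamming balls attain it for every ratio $a/b$, and on middle slices every near-optimal set is close to a ball. Finally, if $A$ has correlation at most $\tau$ with each coordinate, we prove the tight bound $ab\ge\Omega\big(\frac1n\log(2+\frac b{a+\tau})\big)$. The robust Kruskal-Katona Theorem of O'Donnell and Wimmer is one endpoint of this curve.

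## 1 Introduction

This paper asks how small the two shadows of a set can be *at the same time*. The answer has three parts:

- The two density gains obey an uncertainty principle, valid for every subset of every slice.
- When both gains are small, the optimal trade-off is a hyperbola traced out by Hamming balls.
- A set with very unequal gains pays an extra logarithmic factor, unless it correlates with a coordinate.

We take these up in order.

### 1.1 The two shadows of a set

Let $\binom{[n]}k$ be the set of $n$-bit strings of weight $k$, where $0<k<n$, and let $\mu_k$ be its uniform measure. For $A\subseteq\binom{[n]}k$, the *upper shadow* $\partial^uA$ consists of the strings obtained from a member of $A$ by changing a 0 to a 1. The *lower shadow* $\partial A$ is obtained by changing a 1 to a 0. Throughout we write

$$\mu=\mu_k(A),\qquad a=\mu_{k+1}(\partial^uA)-\mu,\qquad b=\mu_{k-1}(\partial A)-\mu,\qquad \kappa=\frac n{k(n-k)}.$$

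We call $a$ and $b$ the *gains* of $A$. The theorem of Kruskal and Katona [Kru63, Kat68] minimizes each gain separately. A convenient consequence [BT87] is:

**Kruskal-Katona bounds:** $\displaystyle\quad a\ge\frac{\mu\ln(1/\mu)}{n-k},\qquad b\ge\frac{\mu\ln(1/\mu)}k.$

O'Donnell and Wimmer [OW09, Theorem A.2] derived a similar pair from the Poincaré Inequality:

$$a\ge\kappa\,\mu(1-\mu),\qquad b\ge\kappa\,\mu(1-\mu).\tag{1}$$

Each half of (1) is tight for a dictator set, but not for the same one. For $k=n/2$, the set $\{x:x_1=1\}$ has $(a,b)=(\frac1n,\frac12)$, while $\{x:x_1=0\}$ has $(a,b)=(\frac12,\frac1n)$. Our first theorem shows that this tension is unavoidable. Roughly, after multiplying the two Kruskal-Katona bounds one may erase either denominator.

**Theorem 1.1.** *Every nonempty $A\subseteq\binom{[n]}k$ satisfies*

$$ab\ \ge\ \frac{(\mu\ln(1/\mu))^2}{\min\{k,n-k\}}\cdot\frac1{\ln(e/\mu)}.$$

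*If $\mu\ge4/5$, the factor $1/\ln(e/\mu)$ may be omitted.*

As a lower bound on $\min\{k,n-k\}\cdot ab$ in terms of $\mu$, this is best possible for each $\mu\ge4/5$. It is within a factor of 3 of best possible for every $\mu$ (Appendix C.1).

#### 1.1.1 Earlier work

Bollobás and Leader [BL04] discussed isoperimetric problems on the slice, including the fact that the two shadows have different extremal sets. Bashov [Bas11] studied the sum $|\partial A|+|\partial^uA|$, for which no nested family of minimizers exists. Gowty, Horsley, and Mammoliti [GHM22] minimized the total number of subsets and supersets of a non-uniform family. Chau, Ellis, and Tiba [CET24] compared iterated upper shadows of $A$ and of its complement. We know of no earlier bound on $ab$ beyond the product of the one-sided bounds, which is of order $1/n^2$ on middle slices.

Christofides, Ellis, and Keevash [CEK13] showed that the outer vertex boundary of $A$ in the Johnson graph has density $\Omega(\sqrt\kappa\,\mu(1-\mu))$. That density is at least $\max\{a,b\}$, so Theorem 1.1 implies their result.

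The nearest relatives of Theorem 1.1 live on the cube. They are Margulis's lower bound on vertex boundary times edge boundary [Mar74], and its refinements [Tal93, Bob97, KP20, DIRX26]. For $k=n/2$, the order of magnitude $ab=\Omega(1/n)$ can also be extracted from [Tal93] using random subcubes as in [Fil14]. We instead adapt the inductive method of these papers directly to shadows, which handles all slices and gives sharp constants. The proof is in Section 2.

### 1.2 Hamming balls and the sharp trade-off

A *ball* in $\binom{[n]}k$ is a set of the form

$$B(S,t)=\Big\{x:\sum_{i\in S}x_i\ge t\Big\}.$$

This is the intersection of the slice with a Hamming ball centered at $1_S$. As $|S|$ runs from $1$ to $n-1$, balls interpolate between the two dictator sets above.

Let $\mathcal U=\phi\circ\Phi^{-1}$ be the Gaussian isoperimetric function, where $\phi$ and $\Phi$ are the standard normal density and distribution function.

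**Theorem 1.2.** *Given $\epsilon>0$, there is $\xi>0$ such that every set with $a,b\le\xi$, in any slice, satisfies*

$$\sqrt{ab/\kappa}\ \ge\ \mathcal U(\mu)-\epsilon.$$

Conversely, for fixed $\mu\in(0,1)$, every point of the hyperbola $ab=\kappa\,\mathcal U(\mu)^2$ with $a,b=o(1)$ is attained by a ball, up to factors $1+o(1)$ (Proposition C.1). For half of the middle slice, the trade-off is therefore

$$ab\ \ge\ \Big(\frac2\pi-o(1)\Big)\frac1n,$$

and this is sharp throughout the range $1/n\ll a\ll1$. Both gains must be assumed small, since dictators have $ab=\frac1{2n}$.

On middle slices, balls are essentially the only optimal sets.

**Theorem 1.3.** *Given $\epsilon>0$, there is $\xi>0$ with the following property. Suppose that $k/n$ and $\mu$ lie in $[\epsilon,1-\epsilon]$, that $a,b\le\xi$, and that $\sqrt{ab/\kappa}\le\mathcal U(\mu)+\xi$. Then $\mu_k(A\triangle B)\le\epsilon$ for some ball $B$.*

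Appendix A contains the proofs of both theorems.

### 1.3 A robust uncertainty principle

For a uniformly random $\boldsymbol x$ in the slice, define

$$\mathrm{corr}_i[A]=\Pr[\boldsymbol x\in A\mid\boldsymbol x_i=1]-\Pr[\boldsymbol x\in A\mid\boldsymbol x_i=0],\qquad\tau=\max_i\mathrm{corr}_i[A].$$

The correlations sum to zero, so $\tau\ge0$. The robust Kruskal-Katona Theorem [OW09, Theorem 1.3] states that $a=\Omega(\frac{\log n}n)$ whenever $k/n,\mu\in[\epsilon,1-\epsilon]$ and $\tau<n^{-\epsilon}$. We find that this logarithm measures the imbalance between the two shadows.

**Theorem 1.4.** *If $k/n$ and $\mu$ lie in $[\epsilon,1-\epsilon]$, then*

$$ab\ \ge\ \frac cn\,\log\Big(2+\frac b{a+\tau}\Big),$$

*where $c>0$ depends only on $\epsilon$. In particular, if $A$ is regular (all correlations vanish), then $ab\ge\Omega\big(\frac1n\log(\frac ab+\frac ba)\big)$.*

To recover the theorem of [OW09], suppose $\tau<n^{-\epsilon}$ and $a\le K\frac{\log n}n$ for a constant $K$. Theorem 1.1 gives $b=\Omega(\frac1{K\log n})$, so for large $n$ Theorem 1.4 gives $ab=\Omega(\frac{\log n}n)$. Their bound follows because $b\le1$. We also learn that $b=\Omega(1/K)$: any set that makes their theorem tight has a *constant* lower gain.

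Theorem 1.4 is in the spirit of the Eldan-Gross inequality [EG22], which Chen, Chen, and Zhang [CCZ26] recently extended to the slice. Their inequality counts sensitive transpositions at points on both sides of the boundary, whereas shadows describe only the points outside $A$. We prove Theorem 1.4 in Appendix B and give matching examples in Appendix C.2.

## 2 The uncertainty principle

### 2.1 Preliminaries

We use the notation

$$\ell=n-k,\quad p=\frac kn,\quad q=\frac\ell n,\quad V(u)=u(1-u),\quad\Gamma(A)=\sqrt{ab/\kappa}=\sqrt{k\ell ab/n}.$$

On a one-point slice ($k=0$ or $\ell=0$) we set $a=b=\Gamma=0$. Complementing all bits exchanges $k$ with $\ell$, exchanges $a$ with $b$, and negates all correlations. We refer to this as *duality*.

Fix a coordinate $i$. Setting $x_i=0$ and $x_i=1$ gives sections $A_0\subseteq\binom{[n-1]}k$ and $A_1\subseteq\binom{[n-1]}{k-1}$. Write $u,v$ for their respective densities and $a_j,b_j$ for the gains of $A_j$. Then $\mu=qu+pv$, and $\delta:=v-u$ equals $\mathrm{corr}_i[A]$.

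**Lemma 2.1.** *For every coordinate $i$,*

$$na\ \ge\ (k+1)a_1+(\ell-1)a_0+\delta,\tag{2}$$

$$nb\ \ge\ (k-1)b_1+(\ell+1)\max\{b_0,\delta\}-\delta\ \ge\ (k-1)b_1+\ell\max\{b_0,\delta\}.\tag{3}$$

*Proof.* The two sections of $\partial^uA$ contain $\partial^uA_1$ and $\partial^uA_0$. Hence

$$n(\mu+a)\ge(k+1)(v+a_1)+(\ell-1)(u+a_0).$$

The section $x_i=1$ of $\partial A$ contains $\partial A_1$, and the section $x_i=0$ contains both $\partial A_0$ and $A_1$. Hence

$$n(\mu+b)\ge(k-1)(v+b_1)+(\ell+1)\max\{u+b_0,v\}.$$

Now subtract $n\mu=kv+\ell u$ from each inequality. □

### 2.2 Proof of the uncertainty principle

The induction reduces to a condition on tangent lines. The idea of letting a maximum bring in a second, edge-type bound comes from Kahn and Park [KP20].

**Definition 2.2.** Let $J:[0,1]\to[0,\infty)$ be continuous, $C^1$ on $(0,1)$, and zero at both endpoints. We call $J$ *admissible* if for all $0\le u<v<1$, with $\delta=v-u$,

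$$T:=J(v)-\delta J'(v)\ \le\ \sqrt{\delta^2+\max\{J(u)^2,\ \delta V(u)\}}.\tag{4}$$

This one condition yields a two-point inequality for every bias $p$.

**Lemma 2.3.** *If $J$ is admissible, $0\le u\le v\le1$, $\delta=v-u$, and $p=1-q\in(0,1)$, then*

$$J(qu+pv)\ \le\ pJ(v)+q\sqrt{p\delta^2+\max\{J(u)^2,\delta V(u)\}}.$$

*Proof.* Assume $\delta>0$, and let $M$ denote the maximum in the statement. Differentiating $J(u+r)/r$ and applying (4) gives

$$J(u+p\delta)-pJ(v)=\int_{p\delta}^\delta\big(J(u+r)-rJ'(u+r)\big)\frac{p\delta\,dr}{r^2}\le\int_{p\delta}^\delta\sqrt{r^2+M}\;\frac{p\delta\,dr}{r^2}.$$

The measure $p\delta\,dr/r^2$ on $[p\delta,\delta]$ has total mass $q$, and it integrates $r^2$ to $pq\delta^2$. Jensen's inequality finishes the proof. □

**Theorem 2.4.** *If $J$ is admissible, then every $A\subseteq\binom{[n]}k$ satisfies $\min\{k,\ell\}\cdot ab\ge J(\mu)^2$.*

*Proof.* Put $\alpha=\ell a/(k+1)$ and $\beta=kb$. We show by induction on $n$ that $\alpha\beta\ge J(\mu)^2$. This gives $\ell ab\ge J(\mu)^2$, and duality gives $kab\ge J(\mu)^2$.

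On a one-point slice both sides vanish. Otherwise, choose a coordinate with $\delta\ge0$. The corresponding quantities for the sections are

$$\alpha_1=\frac{\ell a_1}k,\qquad\beta_1=(k-1)b_1,\qquad\alpha_0=\frac{(\ell-1)a_0}{k+1},\qquad\beta_0=kb_0.$$

In these terms, Lemma 2.1 says

$$\alpha\ge p\alpha_1+q\Big(\alpha_0+\frac\delta{k+1}\Big),\qquad\beta\ge p\beta_1+q\max\{\beta_0,k\delta\}.$$

By Cauchy-Schwarz,

$$\sqrt{\alpha\beta}\ \ge\ p\sqrt{\alpha_1\beta_1}+q\sqrt{\tfrac k{k+1}\delta^2+\max\{\alpha_0\beta_0,\ \delta k\alpha_0\}}.$$

We have $\frac k{k+1}\ge p$. We also have $k\alpha_0\ge V(u)$: if $\ell=1$ then $V(u)=0$, and if $\ell\ge2$ then (1) applied to $A_0$ gives $k\alpha_0\ge\frac{n-1}{k+1}V(u)\ge V(u)$. The induction hypothesis and Lemma 2.3 now give $\sqrt{\alpha\beta}\ge J(\mu)$. □

Theorem 1.1 follows from parts (ii) and (iii) of the next proposition.

**Proposition 2.5.** *The following functions are admissible:*

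*(i) $J=V$;*

*(ii) $J(u)=u\ln(1/u)/\sqrt{\ln(e/u)}$;*

*(iii) $J(u)=u\ln(1/u)$ for $u\ge\frac45$, and $J(u)=u(1+\ln\frac54-\frac54u)$ for $u\le\frac45$.*

*Proof.* (i) Here $T=V(u)+\delta^2$, so $T^2=V(u)^2+\delta^2(2V(u)+\delta^2)$. The last factor is at most $2u(1-u)+(1-u)^2\le1$.

(ii) Write $J(u)=u\,g(\ln\frac1u)$. The function $G(t)=g(t)^2=t^2/(1+t)$ is convex and increasing. With $t=\ln\frac1v$ we have $T=ug(t)+\delta g'(t)$, so

$$T^2=u^2G(t)+u\delta G'(t)+\delta^2g'(t)^2.$$

Convexity and the bound $\ln(1+z)\ge z-z^2/2$ give

$$J(u)^2=u^2G\big(t+\ln(1+\delta/u)\big)\ge u^2G(t)+(u\delta-\delta^2/2)G'(t),$$

and the resulting inequality is trivial for $u=0$. Thus $T^2\le J(u)^2+\delta^2\big(\frac12G'(t)+g'(t)^2\big)$. Putting $r=1/(1+t)\le1$, we compute

$$\tfrac12G'(t)+g'(t)^2=\frac{1-r^2}2+\frac{r(1+r)^2}4=\frac12+\frac{r+r^3}4\le1.$$

(iii) This function is $C^1$, with $J''\ge-\frac52$ away from $\frac45$, and $\max J=(1+\ln\frac54)^2/5<0.3$. In particular $T\le J(u)+\frac54\delta^2$. There are three cases.

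If $\delta\le\frac25$, then $\frac52J(u)+\frac{25}{16}\delta^2\le1$. Hence $T\le\sqrt{J(u)^2+\delta^2}$.

If $\delta\ge\frac25$ and $v\ge\frac45$, then $T=\delta+ut$, where $t=\ln\frac1v\le\frac54(1-v)\le\frac14$. Since $u/\delta\le\frac32$,

$$2t+\frac{ut^2}\delta\le(1-v)+\frac3{10}+\frac3{32}\le(1-v)+\delta=1-u.$$

Multiplying by $u\delta$ gives $T\le\sqrt{\delta^2+\delta V(u)}$.

If $\delta\ge\frac25$ and $v\le\frac45$, we prove the same bound. For fixed $u$, the quantity $T=J(u)+\frac54\delta^2$ is convex in $\delta$, while $\sqrt{\delta^2+\delta V(u)}$ is concave. So it suffices to check the endpoints of $[\frac25,\frac45-u]$. The right endpoint belongs to the previous case. At the left endpoint we need $J(u)^2+\frac25(J(u)-V(u))\le0.12$. This holds because $J(u)<0.3$ and

$$J(u)-V(u)=u\big(\ln\tfrac54-\tfrac u4\big)\le\big(\ln\tfrac54\big)^2<0.05.\qquad\square$$

### 2.3 Consequences for random restrictions

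Since $\kappa\le2/\min\{k,\ell\}$, part (i) gives

$$\Gamma(A)\ \ge\ V(\mu)/\sqrt2.\tag{5}$$

We will apply this on random sub-slices. Choose a uniform $m$-element set $\boldsymbol F\subseteq[n]$ of *free* coordinates and, independently, a uniform $\boldsymbol x\in\binom{[n]}k$. The strings agreeing with $\boldsymbol x$ outside $\boldsymbol F$ form a slice with $k'$ ones and $\ell'$ zeros. Let $A'$ be the part of $A$ in this slice, with density $\mu'$ and gains $a',b'$.

**Lemma 2.6.** *We have $\mathbf E[\ell'a']\le\frac mn\ell a$ and $\mathbf E[k'b']\le\frac mnkb$. Consequently $\mathbf E[\Gamma(A')]\le\sqrt{m/n}\;\Gamma(A)$.*

*Proof.* Changing a random 0 of $\boldsymbol x$ to a 1 produces a uniform string of weight $k+1$. Therefore

$$\ell a=\mathbf E\big[1_{\boldsymbol x\notin A}\cdot\#\{j:\boldsymbol x_j=0,\ \boldsymbol x+e_j\in\partial^uA\}\big].$$

The same formula holds for $A'$ within its slice. An index counted for $A'$ is also counted for $A$, and it must lie in $\boldsymbol F$. This proves the first bound, and the second is dual. The third follows by applying Cauchy-Schwarz to $\Gamma(A')=\sqrt{(\ell'a')(k'b')/m}$. □

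## 3 Remaining proofs and open problems

The appendices derive Theorems 1.2–1.4 from Lemma 2.1, Lemma 2.6, and (5), and then present the examples.

We leave three questions. First, for which $\mu$ can the factor $1/\ln(e/\mu)$ in Theorem 1.1 be omitted? The threshold $4/5$ is not optimized, but balls show that the factor cannot be omitted at $\mu=1/3$. Second, does Theorem 1.3 hold when $k=o(n)$? Third, what is the exact trade-off when one gain is a constant, so that dictators can beat the Gaussian bound?

## A Hamming balls

### A.1 The sharp trade-off

Sections need not inherit the hypothesis that $a$ and $b$ are small. We therefore pass to a linear inequality, in which smallness is a property of the coefficients. For $w>0$, define

$$\Lambda_w(A)=\frac{a/w+wb}{2\sqrt\kappa}\ \ge\ \Gamma(A),\qquad s=\sqrt\kappa\,\max\{w,1/w\}.$$

Fix $0<\gamma<1/2$ and let

$$J(u)=(1-\gamma)\big(\mathcal U(\gamma+(1-2\gamma)u)-\mathcal U(\gamma)\big).$$

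This function is smooth and concave on $[0,1]$ and vanishes at the endpoints. So $J\le CV$ for some $C=C(\gamma)$. The identity $\mathcal U\,\mathcal U''=-1$ gives $J|J''|\le(1-\gamma)^2$.

**Proposition A.1.** *There are $\eta,s_*>0$, depending only on $\gamma$, such that for all $0<k<n$, all $A$, and all $w>0$,*

$$\Lambda_w(A)\ge\psi(s)J(\mu),\qquad\text{where }\psi(s)=\min\{1,(s_*/s)^\eta\}.$$

*Proof.* Constants in $O(\cdot)$ depend only on $\gamma$. Take $\eta$ sufficiently small in terms of $\gamma$. Then take $s_*$ so small that $\psi(\eta)\le1/(\sqrt2\,C)$.

We use induction on $n$. If $s\ge\eta$, the claim follows from (5); this covers all small $n$. So assume $s<\eta$. Then $\frac1k+\frac1\ell=\kappa<\eta^2$. By duality we may also assume $w\le1$, so that $s=\sqrt\kappa/w$. Put $F=\psi(s)J$ and $R=pqs^2$. Since $pq\kappa=1/n$, we have

$$1/n\le R\le q\eta^2.$$

Choose a coordinate with $\delta\ge0$, and let $\theta\in[0,1)$ be a parameter. Add $1/w$ times (2) to $w$ times the first inequality of (3), and use $\max\{b_0,\delta\}\ge(1-\theta)b_0+\theta\delta$. Dividing by $2n\sqrt\kappa$ gives

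$$\begin{aligned}\Lambda_w(A)\ \ge\ &p\sqrt{(1+\tfrac1k)(1-\tfrac1n)}\;\Lambda_{w_1}(A_1)+q\sqrt{(1+\tfrac1\ell)(1-\tfrac1n)(1-\theta)}\;\Lambda_{w_0}(A_0)\\&+\frac\delta{2s}\Big(\theta q+R-\frac1n\Big),\end{aligned}$$

where $w_1=w\sqrt{\frac{k-1}{k+1}}$ and $w_0=w\sqrt{(1-\theta)\frac{\ell+1}{\ell-1}}$.

The values of $s$ for the two sections are at most $\frac{k+1}{k-1}s$ and $\frac{\ell+1}{\ell-1}(1-\theta)^{-1/2}s$. The function $\psi$ is nonincreasing, and $\psi(\lambda s)\ge\lambda^{-\eta}\psi(s)$ for $\lambda\ge1$. Applying the induction hypothesis and expanding, with $p/k=q/\ell=1/n$, we obtain

$$\begin{aligned}\Lambda_w(A)\ \ge\ &\Big(p+\frac{q-O(\eta)}{2n}\Big)F(v)+\Big(q+\frac{p-O(\eta)}{2n}\Big)(1-\theta)^{\frac{1+\eta}2}F(u)\\&+\frac\delta{2s}\Big(\theta q+R-\frac1n\Big).\end{aligned}\tag{6}$$

We must compare this with $F(\mu)$. For some $u'\in[u,v]$,

$$F(\mu)=pF(v)+qF(u)+\tfrac12pq\delta^2|F''(u')|.\tag{7}$$

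*Case 1: $\delta\le(1+\gamma)sF(u)$.* If $F(u)=0$ then $F(\mu)=0$ and we are done. Otherwise write $\delta=zsF(u)$ with $0\le z\le1+\gamma$, and take $\theta=0$. Since $|F'|=O(1)$, we have $F=(1\pm O(\eta))F(u)$ throughout $[u,v]$. Hence (6) and (7) give

$$\frac{2(\Lambda_w(A)-F(\mu))}{F(u)}\ \ge\ \frac{1-O(\eta)}n+z\Big(R-\frac1n\Big)-\big((1-\gamma)^2+O(\eta)\big)Rz^2.$$

The right side is concave in $z$ and positive at $z=0$. At $z=1+\gamma$, using $R\ge1/n$, it is at least $R\big(1-(1-\gamma^2)^2-O(\eta)\big)>0$. So it is positive on the whole interval.

*Case 2: $\delta>(1+\gamma)sF(u)$.* Put $D=\delta/s$ and $c=1/(1+\gamma)$, and take $\theta=1-c^2$. Then $F(u)\le cD$, $F(v)=O(D)$, and $\delta^2\le\eta D$. Using $1/n\le q\eta^2$ and discarding $R-1/n\ge0$, we get from (6) and (7)

$$\Lambda_w(A)-F(\mu)\ \ge\ qD\Big(\frac{1-c^2}2-c(1-c)-O(\eta)\Big)=qD\Big(\frac{(1-c)^2}2-O(\eta)\Big)>0.\qquad\square$$

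*Proof of Theorem 1.2.* Choose $\gamma$ so that $J\ge\mathcal U-\epsilon$ on $[0,1]$. We may assume $\mathcal U(\mu)>\epsilon$, so $V(\mu)$ is bounded below in terms of $\epsilon$. Take $w=\sqrt{a/b}$. Then $\Lambda_w(A)=\Gamma(A)$, and by (5),

$$s=\frac{\max\{a,b\}}{\Gamma(A)}\le\frac{\sqrt2\,\xi}{V(\mu)}.$$

For small enough $\xi$ this is at most $s_*$. Proposition A.1 then gives $\Gamma(A)\ge J(\mu)$. □

### A.2 Near-optimal sets

We now prove Theorem 1.3. By compactness and Theorem 1.2, it suffices to treat a sequence of sets for which:

- $p$ stays bounded away from 0 and 1;
- $\mu\to\mu_*\in(0,1)$;
- $a,b\to0$, and $\Gamma(A)\to U:=\mathcal U(\mu_*)$.

We must find balls $B$ with $\mu_k(A\triangle B)\to0$. Note that $\kappa\to0$, so $n\to\infty$.

Write $f=1_A$ and $\delta_i=\mathrm{corr}_i[A]$. Since $\mathbf{Cov}[f,\boldsymbol x_i]=pq\delta_i$, the projection of $f$ onto the mean-zero linear functions is

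$$f_1=\tfrac{n-1}n\sum_i\delta_ix_i,\qquad\text{with}\qquad W:=\|f_1\|_2^2=\tfrac{n-1}n\,pq\sum_i\delta_i^2.$$

We will confine the $\delta_i$ to an interval and show that their variance is as large as that interval allows. This forces them to its two endpoints, and the resulting partition of the coordinates identifies the ball.

**Lemma A.2.** *Uniformly in $i$, we have $-(1+o(1))a\le\delta_i\le(1+o(1))b$.*

*Proof.* By duality it suffices to prove the upper bound when $\delta=\delta_i\ge0$. Put $m=\max\{b_0,\delta\}$. Lemma 2.1 gives

$$pa_1+qa_0\le(1+o(1))a,\qquad pb_1+qm\le(1+o(1))b.$$

So both sections have gains $o(1)$ and density $\mu_*+o(1)$. By Theorem 1.2, $a_jb_j\ge(1-o(1))ab$ for $j=0,1$. In particular $a_1/a+b_1/b\ge2-o(1)$, and the display then forces $a_0/a+m/b\le2+o(1)$. But $(a_0/a)(m/b)\ge1-o(1)$, so $m/b\to1$. □

**Lemma A.3.** $W\ge U^2-o(1)$.

*Proof.* Fix $0<\zeta<1/3$. Implied constants will not depend on $\zeta$. Apply the restriction of Section 2.3 in which the set $\boldsymbol R$ of fixed coordinates has size $r=\lfloor\zeta n\rfloor$. With high probability $k',\ell'=\Omega(n)$, so Lemma 2.6 and Markov's inequality show that $a',b'\to0$ in probability. Theorem 1.2 and Lemma 2.6 give

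$$\mathbf E[\mathcal U(\mu')]\le\mathbf E[\Gamma(A')]+o(1)\le(1-\zeta/2)U+o(1).\tag{8}$$

Next we estimate the moments of $\mu'-\mu=Y_1+Y_2$, where

$$Y_1=\mathbf E[f_1\mid\boldsymbol x_{\boldsymbol R}],\qquad Y_2=\mathbf E[f-\mu-f_1\mid\boldsymbol x_{\boldsymbol R}].$$

The space of functions on the slice is the orthogonal sum of the irreducible $S_n$-modules of shapes $(n-d,d)$, for $0\le d\le\min\{k,\ell\}$, each occurring once [Sag01]. These have dimensions $\binom nd-\binom n{d-1}$, and $f_1$ is the component of $f$ with $d=1$.

The average over $R$ of the projections $\mathbf E[\,\cdot\mid x_R]$ commutes with $S_n$. It therefore acts on the $d$th module as a scalar $\pi_d$. Its trace there is the dimension of the $S_{n-r}$-fixed subspace. By the branching rule, this is the number of standard tableaux of that shape with $1,\dots,n-r$ in the first row. That number is at most $\binom rd$, with equality for $d=1$. Hence $\pi_1=\frac r{n-1}$, and $\pi_d\le2\binom rd/\binom nd\le2\zeta^2$ for $d\ge2$. It follows that

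$$\mathbf E[Y_1^2]=\zeta W+o(1),\qquad\mathbf E[Y_2^2]\le2\zeta^2,\qquad\mathbf E[Y_1Y_2]=0.$$

For fixed $R$, we have $Y_1=\sum_ic_ix_i$, where $c$ is obtained from the coefficients of $f_1$ by averaging those outside $R$. Thus $\sum_ic_i=0$ and $\sum_ic_i^2\le2\sum_{i\in R}\delta_i^2$. Convex moments of a sample sum only increase when one samples with replacement [Hoe63, Theorem 4], which gives $\mathbf E_{\boldsymbol x}[Y_1^4]\le4(\sum_ic_i^2)^2$. Now average over $R$, using $\sum_i\delta_i^2=O(1)$ and $\max_i|\delta_i|=o(1)$. The result is $\mathbf E[Y_1^4]\le O(\zeta^2)+o(1)$.

Since $|\mu'-\mu|\le1$, we have $|\mu'-\mu|^3\le8|Y_1|^3+4Y_2^2$. So $\mathbf E|\mu'-\mu|^3\le O(\zeta^{3/2})+o(1)$. The function $\mathcal U$ is bounded and is smooth near $\mu_*$, so for all $\mu'\in[0,1]$,

$$\mathcal U(\mu')\ge\mathcal U(\mu)+\mathcal U'(\mu)(\mu'-\mu)-\frac{(\mu'-\mu)^2}{2\,\mathcal U(\mu)}-O(|\mu'-\mu|^3).$$

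Taking expectations and comparing with (8) yields $W\ge U^2-O(\sqrt\zeta)-o(1)$. Finally let $\zeta\to0$. □

*Proof of Theorem 1.3.* By Lemma A.2, all $\delta_i$ lie in an interval $[-\bar a,\bar b]$ with $\bar a\sim a$ and $\bar b\sim b$. Let $\delta_i^*$ be the endpoint nearest to $\delta_i$. We use the identity behind the Bhatia-Davis inequality [BD00]. Since $\sum_i\delta_i=0$,

$$\sum_i(\delta_i-\delta_i^*)^2\le\sum_i(\bar b-\delta_i)(\delta_i+\bar a)=n\bar a\bar b-\sum_i\delta_i^2=\frac{\Gamma(A)^2-W+o(1)}{pq}.$$

By Lemma A.3, this is $o(1)$.

Let $S=\{i:\delta_i^*=\bar b\}$. Let $\sigma$ be the standard deviation of $\sum_{i\in S}\boldsymbol x_i$, and let $Z$ be this sum normalized to mean 0 and variance 1. The bound above gives $\|f_1-(\bar a+\bar b)\sigma Z\|_2\to0$. Consequently $\sigma\to\infty$, and

$$\mathbf E[fZ]=\mathbf E[f_1Z]=\sqrt W+o(1)\ge U-o(1).$$

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [VM82], so $Z$ converges in law to a standard Gaussian.

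We finish as in halfspace testing [MORS10]. Let $z=-\Phi^{-1}(\mu_*)$ and let $B$ be the ball $\{Z\ge z\}$. Then $\mu_k(B)\to\mu_*$ and $\mathbf E[1_BZ]\to U$. Therefore

$$\mathbf E\big[1_{A\triangle B}\,|Z-z|\big]=\mathbf E[(1_B-f)(Z-z)]\le o(1).$$

The limiting law of $Z$ has no atom at $z$, so $\mu_k(A\triangle B)\to0$. □

## B The robust uncertainty principle

In this section we prove Theorem 1.4. Implied constants may depend on $\epsilon$. Write $f=1_A$, $V=V(\mu)$, and $\Gamma=\Gamma(A)$. By (5), $\Gamma=\Omega(1)$.

Let $f^{ij}$ be $f$ with coordinates $i$ and $j$ exchanged, and let $\mathcal I_{ij}=\frac12\|f-f^{ij}\|_1$. Let $\mathcal E$ and $\mathcal M$ be the average and the maximum of $\mathcal I_{ij}$ over $i\ne j$. Propositions A.1 and A.6 of [OW09] give

$$\mathcal E\le a,\qquad\mathcal M\le2q(\tau+a/p).\tag{9}$$

Let $H_t$ be the operator that averages over a Poisson$(t)$ number of random transpositions. It is self-adjoint and commutes with coordinate permutations. The log-Sobolev inequality of Lee and Yau [LY98] implies hypercontractivity [OW09, Section 2.1]:

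$$\|H_tg\|_2\le\|g\|_{1+e^{-2\rho t}}\qquad\text{for some }\rho=\Theta(1/n).\tag{10}$$

Following the strategy of [EKLM22], we play a noise stability bound obtained from random restrictions against a noise sensitivity bound of the type in [BKS99].

**Lemma B.1.** $\mathbf{Var}[H_tf]\ge V-6\,\Gamma\sqrt{t/n}$.

*Proof.* Let $\boldsymbol\pi$ be a product of Poisson$(2t)$ random transpositions, and let $\boldsymbol F$ be the set of coordinates they touch. Then $\mathbf E|\boldsymbol F|\le4t$, and $\boldsymbol F$ is uniform given its size.

Condition on the transpositions and on the bits of $\boldsymbol x$ outside $\boldsymbol F$. Both $\boldsymbol x$ and $\boldsymbol x^{\boldsymbol\pi}$ are then uniform on the resulting sub-slice. So $f$ differs on them with probability at most $2\min\{\mu',1-\mu'\}\le4V(\mu')$. By (5), Lemma 2.6, and Jensen's inequality,

$$V-\mathbf{Var}[H_tf]=\tfrac12\Pr[f(\boldsymbol x)\ne f(\boldsymbol x^{\boldsymbol\pi})]\le2\sqrt2\;\mathbf E[\Gamma(A')]\le2\sqrt2\,\sqrt{4t/n}\;\Gamma.\qquad\square$$

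The next proof uses martingale differences in the manner of Falik and Samorodnitsky [FS07].

**Lemma B.2.** $\mathbf{Var}[H_tf]\le(4n\mathcal M\mathcal E)^\theta\,V^{1-\theta}$, *where $\theta=\tanh(\rho t)$.*

*Proof.* Let $E_i=\mathbf E[\,\cdot\mid x_1,\dots,x_i]$, which is the average over permutations of the last $n-i$ coordinates. Put $d_i=E_if-E_{i-1}f$. Since $H_t$ commutes with each $E_i$, the functions $H_td_i$ are orthogonal. By (10) and two applications of Hölder's inequality,

$$\mathbf{Var}[H_tf]=\sum_i\|H_td_i\|_2^2\le\sum_i\|d_i\|_1^{2\theta}\|d_i\|_2^{2-2\theta}\le\Big(\sum_i\|d_i\|_1^2\Big)^\theta V^{1-\theta}.$$

Shuffling the coordinates after $i$, and then swapping $i$ with a uniform $j\ge i$, shuffles the coordinates $i,\dots,n$ uniformly. Thus $d_i=E_i\big(\mathrm{avg}_{j\ge i}(f-f^{ij})\big)$, where $f^{ii}=f$. This gives

$$\|d_i\|_1\le2\,\mathrm{avg}_{j\ge i}\,\mathcal I_{ij}\le2\mathcal M.$$

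For a random ordering of the coordinates, the expectation of $\sum_i\|d_i\|_1$ is at most $2n\mathcal E$. So some ordering has $\sum_i\|d_i\|_1^2\le4n\mathcal M\mathcal E$. □

*Proof of Theorem 1.4.* Take $t=n\,(V/(12\Gamma))^2$, which is at most $n/72$ by (5). Then $\theta=\Omega(1/\Gamma^2)$, and Lemma B.1 gives $\mathbf{Var}[H_tf]\ge V/2$. By Lemma B.2,

$$\ln\frac V{4n\mathcal M\mathcal E}\le\frac{\ln2}\theta=O(\Gamma^2).$$

By (9) and the identity $\Gamma^2=npq\,ab$, we have $4n\mathcal M\mathcal E=O\big(\Gamma^2(a+\tau)/b\big)$. Since $\Gamma=\Omega(1)$, it follows that

$$\log\Big(2+\frac b{a+\tau}\Big)=O(\Gamma^2)=O(nab).$$

For regular $A$, apply this to both $A$ and its dual. □

## C Examples

### C.1 Balls

Let $|S|=m$ and $X=\sum_{i\in S}\boldsymbol x_i$, and suppose $1\le t\le\min\{m,k\}$. Among strings outside $B(S,t)$, only those with $X=t-1$ can step into a shadow. They enter the upper shadow by adding a 1 inside $S$, and the lower shadow by deleting a 1 outside $S$. Hence

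$$a=\Pr[X=t-1]\cdot\frac{m-t+1}\ell,\qquad b=\Pr[X=t-1]\cdot\frac{k-t+1}k.\tag{11}$$

**Proposition C.1.** *Fix $\mu_*\in(0,1)$. Consider a sequence of slices and positive numbers $a_*,b_*\to0$ with $a_*b_*=\kappa\,\mathcal U(\mu_*)^2$. Then there are balls with $\mu\to\mu_*$, $a\sim a_*$, and $b\sim b_*$.*

*Proof.* Let $\theta=a_*/(a_*+b_*)$, and let $m$ be the integer nearest to $\theta n$. We have

$$\frac{\theta(1-\theta)}\kappa=\frac{\mathcal U(\mu_*)^2}{(a_*+b_*)^2}\to\infty.$$

So $m$ and $n-m$ tend to infinity, and the variance $\sigma^2$ of $X$ is asymptotic to this quantity.

Take $t=\lceil\mathbf E[X]-\sigma\Phi^{-1}(\mu_*)\rceil$. By [VM82], the central and local limit theorems for Bernoulli sums apply to $X$. They give $\mu\to\mu_*$ and $\Pr[X=t-1]\sim\mathcal U(\mu_*)/\sigma\sim a_*+b_*$. Finally, $t=\theta k+O(\sigma)$ and $\sigma^2=O(\min\{\theta\ell,(1-\theta)k\})$. So the two fractions in (11) are asymptotic to $\theta$ and $1-\theta$. □

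For the sharpness of Theorem 1.1, put $L=\ln(1/\mu_*)$. Take $t=m$, with $\ell\to\infty$, $\ell/n\to0$, and $m\ell/n\to L$. The number of zeros in $S$ tends to a Poisson$(L)$ variable. Hence $\mu\to\mu_*$, and (11) gives $\ell ab\to(\mu_*L)^2$. This matches Theorem 1.1 for $\mu_*\ge4/5$.

Proposition C.1 with $\ell=o(n)$ gives the alternative limit $\mathcal U(\mu_*)^2\le2\mu_*^2L$. The better of the two examples exceeds the general bound of Theorem 1.1 by a factor of at most $(1+L)\min\{1,2/L\}\le3$.

### C.2 Thresholds of tribes

The following sets interpolate between Majority and Tribes. They show that Theorem 1.4 is tight up to the constant as the two quantities $b$ and $b/(a+\tau)$ vary.

**Proposition C.2.** *Let $n$ be even and $hN\le n$. Suppose that $h$ and $\lambda=N2^{-h}$ exceed a sufficiently large absolute constant. Then some $A\subseteq\binom{[n]}{n/2}$ has $\mu\in[\frac14,\frac34]$ and*

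$$a=O\Big(\frac{h\sqrt\lambda}n\Big),\qquad b=O\Big(\frac1{\sqrt\lambda}\Big),\qquad\frac b{a+\tau}=\Omega\Big(\frac{2^h}h\Big).$$

*In particular $ab=O\big(\frac1n\log\frac b{a+\tau}\big)$. If $hN=n$, then $A$ is regular.*

*Proof.* Fix $N$ disjoint blocks of $h$ coordinates, and let $X(x)$ count the blocks that are all 1's. We first show that on the middle slice, $(X-\lambda)/\sqrt\lambda$ tends to a standard Gaussian as $h,\lambda\to\infty$.

Let $\boldsymbol x^0\prec\dots\prec\boldsymbol x^n$ be a random maximal chain, and let $\boldsymbol j\sim\mathrm{Bin}(n,\frac12)$ be independent of it. Then $X(\boldsymbol x^{\boldsymbol j})\sim\mathrm{Bin}(N,2^{-h})$, which has the claimed limit. The function $X$ is nondecreasing along the chain. For fixed $K$ and $j\le n/2+K\sqrt n$, using $h\le\log_2n$,

$$\mathbf E[X(\boldsymbol x^{j+1})-X(\boldsymbol x^j)]=N\binom j{h-1}\Big/\binom nh\le\frac{Nh}n\Big(\frac j{n-1}\Big)^{h-1}=O_K\Big(\frac{\lambda h}n\Big).$$

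So on the event $|\boldsymbol j-n/2|\le K\sqrt n$, the mean of $|X(\boldsymbol x^{\boldsymbol j})-X(\boldsymbol x^{n/2})|$ is

$$O_K(\lambda h/\sqrt n)=O_K\big(\sqrt{\lambda h2^{-h}}\big)=o(\sqrt\lambda).$$

Letting $K$ grow proves the claim.

Thus $A=\{X\ge t\}$ has density in $[\frac14,\frac34]$ for every integer $t\in[\lambda,\lambda+\frac12\sqrt\lambda]$. By the pigeonhole principle, one such $t$ satisfies

$$\Pr[X(\boldsymbol x^{n/2})=t-1]+\Pr[X(\boldsymbol x^{n/2+1})=t]=O(1/\sqrt\lambda).$$

The first probability bounds $b$. The second, multiplied by $ht/(n/2+1)$, is the probability that the chain crosses the threshold between these two levels, and this bounds $a$. We have proved the first two estimates.

The dual of (3) shows that every correlation is at least $-2a$. Coordinates outside the blocks have nonpositive correlation, because $X$ is monotone. The $hN$ block coordinates have equal correlations, and all correlations sum to zero. So $\tau\le2an/(hN)$, and $\tau=0$ if $hN=n$. Hence $a+\tau=O(\sqrt\lambda/N)$.

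Finally, (5) gives $b=\Omega(1/(na))=\Omega(1/(h\sqrt\lambda))$. Dividing the last two bounds gives the third estimate. □
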